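# Exact Policy Splitting with a Bounded Number of Penalized Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian methods solve a constrained Markov decision process by passing penalized, unconstrained problems to a learning routine and mixing the policies it returns. Chen et al. (2020) showed that, for one budget and a unique optimum, a sufficiently fine grid of multipliers yields two policies with an exactly optimal mixture. The size of that grid cannot be bounded in terms of the numbers $S$ and $A$ of states and actions. We determine, up to a logarithm, how many adaptively chosen multipliers are needed. The answer is $\Theta(S)$ if the routine reports its $Q$-tables. It lies between $\Omega(S^2A)$ and $O(S^2A\log S)$ if the routine reports only its policy, total reward and total cost. The upper bounds extend to any number of budgets, need no uniqueness, and do not depend on the rewards, the discount factor or the initial distribution. They also give almost-sure recovery when the penalized problems are learned from samples.

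**Keywords:** constrained reinforcement learning, policy splitting, oracle complexity

## 1. Introduction

Budgets and safety limits turn a reinforcement learning (RL) problem into a constrained Markov decision process (CMDP). A popular way to reuse unconstrained RL is to attach a price to each cost, solve the penalized problem at several prices, and mix the resulting policies. The final mixture can be small: with $m$ budgets, $m+1$ deterministic policies suffice (Feinberg and Shwartz (1996); Feinberg and Rothblum (2012)). Each price requires a complete RL run, however, so it matters how many prices must be tried to find these policies.

Chen et al. (2020) run $Q$-learning on a grid of prices. Their Theorem 3 assumes one budget, a fully supported initial distribution, a unique optimal policy, and a known interval containing the optimal price. It shows that some instance-dependent grid size recovers the optimal pair with probability one in the limit. Other reductions to unconstrained RL aim at accuracy $\epsilon$, and use a number of runs polynomial in $1/\epsilon$ (Miryoosefi et al. (2019)) or logarithmic in it (Gladin et al. (2022)). Vaswani et al. (2022) give minimax sample bounds for approximate solutions, while Zhou et al. (2023) and Jiang and Ye (2024) identify an optimal support at a cost governed by instance gaps. Bounds free of numerical data are known for Lagrangian search over 0/1 vectors (Radzik (1992); Jüttner (2005)), but occupation measures have arbitrary real entries. Parametric search (Megiddo (1979); Norton et al. (1992)) needs the internal comparisons of the solver. The recent strongly polynomial algorithms for linear programming (see arXiv:2612.15390) need the model itself. To our knowledge, no bound depending only on the size of the CMDP was known for exact recovery from penalized solutions alone.

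In this paper we prove such bounds, and show that they are nearly optimal for one budget.

| Feedback from each run | Sufficient, any $m$ | Not sufficient, $m=1$ |
|---|---|---|
| Policy and totals | $O(mSA(S+m)\log 2S)$ | $(A-1)(S-13)^2/25$ |
| Policy and $Q$-tables | $S$ | $S/3-3$ |

The upper bounds assume only feasibility. The lower bounds hold on instances satisfying the assumptions of Chen et al. They apply to randomized methods, and they remain valid as bounds on the number of rounds when any fixed number of prices is tried in parallel. Thus a method that uses only totals can need about as many runs as the transition kernel has entries.

Section 2 defines the problem, and Section 3 gives a short test of optimality. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 treats learning from samples.

## 2. Problem Setting

There are $S$ states, $A$ actions, a transition kernel $P$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. The reward $r$ and the costs $c_1,\dots,c_m$, together called *signals*, take values in $[-1,1]$. For a stationary policy $\pi$ and a signal $f$, let $V_f^\pi\in\mathbb R^S$ be the discounted value vector and let $Q_f^\pi=f+\gamma PV_f^\pi$. Write
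$$z(\pi)=(\mathcal R(\pi),\mathcal C(\pi))=(\rho\cdot V_r^\pi,\ \rho\cdot V_{c_1}^\pi,\dots,\rho\cdot V_{c_m}^\pi).$$
Given $B\in\mathbb R^m$, we consider
$$\max_\pi\ \mathcal R(\pi)\quad\text{s.t.}\quad \mathcal C(\pi)\le B,\tag{1}$$
which we assume feasible. The learner knows $\gamma,\rho,B$ and the dimensions, but not $\theta=(P,r,c)$.

Let $\Pi_0$ be the set of deterministic stationary policies. A *mixture* draws one member of $\Pi_0$ at time zero and follows it. Mixtures and stationary randomized policies have the same occupation measures (Altman (1999)). For $z=(R,C)$ and $\lambda\in\mathbb R^m_+$, put
$$\mathcal L(z,\lambda)=R-\lambda\cdot(C-B),\qquad \mathcal D(\lambda)=\max_{\pi\in\Pi_0}\mathcal L(z(\pi),\lambda).$$
By linear programming (LP) duality, the value of (1) is $\min_{\lambda\ge0}\mathcal D(\lambda)$.

A *query* is a multiplier $\lambda\ge0$. A solver answers with a policy $\pi\in\Pi_0$ that is optimal at every state for $r-\lambda\cdot c$, breaking ties arbitrarily. Under *total feedback* it also reports $z(\pi)$. Under *table feedback* it reports $Q_f^\pi$, and hence $V_f^\pi$, for every signal. The goal is to output at most $m+1$ deterministic policies, with weights, whose mixture solves (1) exactly.

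This goal includes that of Chen et al. Suppose that $m=1$, $\rho>0$ and the optimal stationary policy $\pi^\star$ is unique. If an optimal mixture gives positive weight to $\pi_1$ and $\pi_2$, then $\pi^\star$ has the same occupation measure, so it randomizes wherever they differ. By Proposition 1 of Chen et al., this happens in at most one state. Hence $\pi^\star=(1-t)\pi_1+t\pi_2$ for some $t$.

## 3. Lagrangian with Few Test Multipliers

Suppose that we have a guess $\hat Z$, possibly wrong, for the set of attainable totals. We say that the answer $\pi$ to a query $\lambda$ *confirms* $\hat Z$ if $z(\pi)$ belongs to $\hat Z$ and maximizes $\mathcal L(\cdot,\lambda)$ over $\hat Z$.

**Proposition 1** *For every finite $\hat Z\subset\mathbb R^{m+1}$ there are at most $m+2$ test multipliers with the following property. If all their answers confirm $\hat Z$, then at most $m+1$ of the returned policies, with weights determined by $\hat Z$, form an optimal mixture for (1).*

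**Proof** First suppose that no convex combination of $\hat Z$ meets the budgets. By separation and scaling, some $\lambda\ge0$ has $\lambda\cdot(C-B)>2/(1-\gamma)$ for all $(R,C)\in\hat Z$. Feasibility of (1) gives $\mathcal D(\lambda)\ge-1/(1-\gamma)$. The answer to $\lambda$ therefore satisfies $\lambda\cdot(\mathcal C(\pi)-B)\le2/(1-\gamma)$ and cannot confirm $\hat Z$. We use this single test.

Otherwise, $\hat{\mathcal D}(\lambda)=\max_{z\in\hat Z}\mathcal L(z,\lambda)$ has a minimizer $\hat\lambda\ge0$. Call a point of $\hat Z$ *exposed* if it is the unique maximizer for some $\lambda>0$. The maximizer is unique outside finitely many hyperplanes. By continuity, keeping only the exposed points does not change $\hat{\mathcal D}$ on $\mathbb R^m_+$.

By LP duality, some convex combination of exposed points meets the budgets and has reward $\hat{\mathcal D}(\hat\lambda)$. A basic solution uses at most $m+1$ points. The tests are $\hat\lambda$ and one exposing multiplier for each of these points. If all answers confirm $\hat Z$, then returned policies attain these points and $\mathcal D(\hat\lambda)=\hat{\mathcal D}(\hat\lambda)$. Their mixture is feasible with reward $\mathcal D(\hat\lambda)$, so it is optimal. ■

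It remains to choose the guesses so that few of them fail.

## 4. Policy Mixing and Adaptive Dual Search

Under total feedback we guess by a weighted vote among algebraic families of models. This combines the halving algorithm (Littlestone (1988)), its use with short certificates (Hegedűs (1995)), and degree counting in the manner of Heintz and Schnorr (1980).

Regard $\theta$ as a point of $\mathbb C^d$, where $d=SA(S+m+1)$. By Cramer's rule, for $\pi\in\Pi_0$,
$$z_i(\pi)=N_{\pi,i}(\theta)/\Delta_\pi(\theta),\qquad \Delta_\pi=\det(I-\gamma P_\pi).$$
Both polynomials have degree at most $S$, and $\Delta_\pi\neq0$ at the true parameter.

Call an irreducible variety $W\subseteq\mathbb C^d$ *admissible* if no $\Delta_\pi$ vanishes identically on it. It *votes for* $(\pi,z)$, where $z\in\mathbb R^{m+1}$, if all the polynomials $N_{\pi,i}-z_i\Delta_\pi$ vanish on it. For each $\pi$, an admissible variety votes for at most one $z$. Give it the weight
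$$w(W)=\deg(W)\,(2S)^{\dim W}.$$

We use the following form of Bézout's inequality (Hartshorne (1977), Theorem I.7.7, applied to projective closures). If a polynomial $h$ of degree at most $S$ does not vanish identically on $W$, then the components of $W\cap\{h=0\}$, if any, have dimension $\dim W-1$ and total degree at most $S\deg W$. Their total weight is therefore at most $w(W)/2$.

> **Algorithm 1** Dual Search by Voting
>
> Start with the list containing only $\mathbb C^d$, and repeat:
> 1. Set $\hat z(\pi)=z$ whenever more than half of the weight votes for $(\pi,z)$. Let $\hat Z$ be the set of these predictions.
> 2. Query the test multipliers of $\hat Z$. If all answers confirm $\hat Z$, output the mixture of Proposition 1. Otherwise let $\pi$ be a non-confirming answer, given at $\lambda$.
> 3. If $\hat z(\pi)$ is undefined or differs from $z(\pi)$, take each $W$ not voting for $(\pi,z(\pi))$. Choose $h=N_{\pi,i}-z_i(\pi)\Delta_\pi$ not identically zero on $W$, and replace $W$ by the admissible components of $W\cap\{h=0\}$.
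> 4. If instead $\hat z(\pi)=z(\pi)$, choose $\pi'$ with $\mathcal L(\hat z(\pi'),\lambda)>\mathcal L(z(\pi),\lambda)$. Delete every variety voting for $(\pi',\hat z(\pi'))$.

**Theorem 1** *Under total feedback, Algorithm 1 solves every feasible instance of (1) exactly, using at most*
$$(m+2)\big(1+SA(S+m+1)\log_{4/3}(2S)\big)$$
*queries.*

**Proof** The true parameter always lies in some listed variety. Step 3 preserves this, because $h(\theta)=0$ and any component containing $\theta$ is admissible. In step 4, the policy $\pi'$ exists because the answer did not confirm $\hat Z$. Since $\pi$ is truly optimal at $\lambda$, we have $z(\pi')\ne\hat z(\pi')$. As $\Delta_{\pi'}(\theta)\ne0$, no deleted variety contains $\theta$. The total weight is therefore always at least one.

The varieties replaced in step 3 carry at least half of the weight, and their weight is at least halved. Step 4 deletes more than half of the weight. So each unsuccessful pass multiplies the total weight by at most $3/4$. The initial weight is $(2S)^d$, which allows at most $d\log_{4/3}(2S)$ such passes. Proposition 1 bounds the queries in each pass and shows that the output is optimal. ■

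With tables, a dimension count replaces the vote. Counting surprises by linear independence is a familiar device in RL (e.g. Wen and Van Roy (2013)). The point here is to make every penalized problem contribute a new dimension, whatever the value of $m$.

Let $\pi_1$ be the first answer. Let $U\subseteq\mathbb R^S$ be spanned by the all-ones vector and the differences $V_f^\pi-V_f^{\pi_1}$, over all signals and all answers so far. Call a tuple $(V_f)_f$ *known* if $V_f\in V_f^{\pi_1}+U$ for every $f$.

Call $\lambda>0$ *generic* for a model if all policies in $\Pi_0$ that are optimal at every state for $\lambda$ have the same tuple of value vectors. Two distinct tuples give equal penalized values only within a hyperplane, so generic multipliers are dense.

> **Algorithm 2** Dual Search with Tables
>
> Query any multiplier, and repeat:
> 1. Choose a feasible instance $\hat\theta$ that reproduces all tables seen so far.
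> 2. Apply the proof of Proposition 1 to the totals of $\hat\theta$, choosing the exposing multipliers to be generic. Replace $\hat\lambda$ by a generic multiplier so close to it that its optimal policies in $\hat\theta$ are also optimal at $\hat\lambda$.
> 3. For each of these multipliers, compute a policy that is optimal at every state in $\hat\theta$. If all their tuples in $\hat\theta$ are known, output the corresponding mixture. Otherwise query one multiplier whose tuple is not known.

**Theorem 2** *Under table feedback, Algorithm 2 solves every feasible instance of (1) exactly, using at most $S$ queries.*

**Proof** Step 1 is possible because $\theta$ qualifies. Step 2 is possible because the exposing multipliers of a point form an open set and $\Pi_0$ is finite.

The kernels of $\theta$ and $\hat\theta$ agree on $U$, since $\gamma P(V_f^\pi-V_f^{\pi_1})=Q_f^\pi-Q_f^{\pi_1}$ in both. Hence $f+\gamma PV_f$ is the same in both models whenever $(V_f)_f$ is known. Bellman equations have unique solutions, so we obtain:

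(∗) A policy whose tuple is known in one of the two models has the same tables in both.

Suppose that the algorithm stops. By (∗), its mixture is truly feasible and has reward $\hat{\mathcal D}(\hat\lambda)$. The policy computed near $\hat\lambda$ is greedy for its own penalized table at $\hat\lambda$. By (∗) it is truly optimal there, so $\mathcal D(\hat\lambda)=\hat{\mathcal D}(\hat\lambda)$. The mixture is thus optimal.

Suppose instead that step 3 queries $\lambda$. If the answer had a known tuple, then by (∗) it would be optimal at every state for $\lambda$ in $\hat\theta$. By genericity, its tuple would equal the predicted one, which is not known. So the answer enlarges $U$. Since $\dim U=1$ after the first query, at most $S-1$ further queries occur. ■

## 5. Lower Bounds for Dual Search

We now show that, for one budget, Theorem 1 is optimal up to a factor $O(\log S)$ and Theorem 2 up to a constant. The learner is not even asked for the weights.

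**Theorem 3** *Let $m=1$, $S\ge14$, $A\ge2$, $\gamma\in(0,1)$ and $q\ge1$. Consider a randomized method that makes at most $q$ queries per round and outputs two deterministic policies. Suppose that its number of rounds is at most*

*(a) $(A-1)(S-13)^2/25$ under total feedback, or*

*(b) $S/3-3$ under table feedback.*

*Then there are a solver and an instance, with $\rho>0$, a unique optimal policy and optimal multiplier in $(0,3)$, on which with probability greater than $1/3$ no mixture of the two policies is optimal.*

Both parts hide the optimum in nested intervals, as is usual in oracle lower bounds (Nemirovski and Yudin (1983)). The main work in (a) is to produce $\Omega(S^2A)$ independently placed linear pieces with only $SA$ state-action pairs. This is similar in spirit to small extended formulations of polygons (Kwan et al. (2022)), but here the formulation must be an MDP.

### 5.1. Instance Description and Setup

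A *network* is a sequence of functions of $\lambda\ge0$, called nodes. Each node is the maximum of at most $A$ options. An option is an affine function plus a nonnegative combination of earlier nodes. All our nodes will be nonnegative.

A network with fewer than $S$ nodes gives an MDP as follows. Node $v=1,2,\dots$ becomes a state. Its option $a+b\lambda+\sum_{v'<v}e_{v'}\,\mathrm{node}_{v'}$ becomes an action with reward $\eta^va$ and cost $-\eta^vb$. This action moves to $v'$ with probability $\eta^{v-v'}e_{v'}/\gamma$, and otherwise to an absorbing state of value zero. Spare states are copies of the absorbing state. Spare actions have reward $-1$ and cost zero, and lead to it.

For small $\eta>0$ this is a valid instance, and the optimal penalized value of state $v$ is $\eta^v\,\mathrm{node}_v(\lambda)$. One $\eta$ serves any finite family of networks.

We will use the following *uniqueness criterion*. Suppose that $\rho>0$ and that the slope of $\mathcal D$ jumps from negative to positive at $\lambda^\star>0$. Suppose also that, at $\lambda^\star$, one state has exactly two optimal actions and all others have one. Complementary slackness confines optimal occupation measures to the segment between the two resulting policies. The cost equals $B$ at exactly one point of this segment, which is interior. So the optimal policy is unique, and these two policies are the only pair with an optimal mixture.

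### 5.2. Total Feedback

**Proof of Theorem 3(a)**

*Step 1: the target function.* Put
$$n=2\lfloor (S-4)/10\rfloor,\qquad J=n(A-1)+1,\qquad K=n(J+1)+2.$$
Since $n\ge(S-13)/5$, the method has at most $K-1$ rounds.

Take positive numbers $\tau_1,\dots,\tau_K$ with $\tau_1\le1/9$ and $\tau_{k+1}\le\tau_k^4$, and set $\tau_{K+1}=0$. Define
$$\ell_k(\lambda)=\tau_k(\lambda-\tau_k),\qquad \varphi=\max_{k\le K+1}\ell_k,\qquad x_k=\tau_k+\tau_{k+1}.$$
Then $\varphi=\ell_k$ on $I_k=[x_k,x_{k-1})$, where $x_0=\infty$ and $x_{K+1}=0$.

Let $k_i=(i-1)(J+1)+1$ for $1\le i\le n+1$, so that $k_{n+1}=K-1$. *Block* $i\le n$ consists of the $J$ lines with indices strictly between $k_i$ and $k_{i+1}$. Write
$$u_i=\tau_{k_i},\qquad t_i=\tau_{k_{i+1}-1},\qquad \beta_i=x_{k_i},\qquad \alpha_i=x_{k_{i+1}-1}.$$
The lines of block $i$ form $\varphi$ on $[\alpha_i,\beta_i]$, and $\varphi$ is affine on the *gap* $[\beta_{i+1},\alpha_i]$.

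Number the lines of block $i$ as $\ell_{i1},\dots,\ell_{iJ}$, by decreasing slope if $i$ is odd and by increasing slope if $i$ is even. Also define the constants $\ell_{n+1,j}=-(j-1)u_{n+1}^4/J$. For all $i\le n+1$ and $\lambda\in[0,1]$,
$$|\ell_{ij}(\lambda)|\le u_i^4,\qquad \ell_{ij}(\lambda)\le u_i^4\lambda.\tag{2}$$

*Step 2: one option serves all blocks.* Let
$$\sigma_i=\sum_{h=i}^n\frac1{u_h^2t_h},\qquad L_{ij}=\frac{\ell_{ij}}{u_i^2}+\sigma_i\lambda.$$
For $i\le n$, consider the affine function
$$E=u_i^2(L_{ij}-L_{i+1,j})=\ell_{ij}+\frac{\lambda}{t_i}-\frac{u_i^2}{u_{i+1}^2}\,\ell_{i+1,j}.$$
We have $\alpha_i\ge t_i$, $\beta_{i+1}\le2u_{i+1}$ and $u_{i+1}\le t_i^4$. With (2), these give
$$E(\alpha_i)\ge1-u_i^4-u_{i+1}^2>0,\qquad E(\beta_{i+1})\le-t_i^2+5u_{i+1}/t_i<0.\tag{3}$$
So $L_{ij}-L_{i+1,j}$ is a positive combination of $\lambda-\alpha_i$ and $\lambda-\beta_{i+1}$.

Create the $2n$ nodes $\max(0,\lambda-\alpha_i)$ and $\max(0,\lambda-\beta_{i+1})$. Substitute them in these combinations, sum over $i$, and add the constant $L_{n+1,j}$. This defines an option $g_j$. By telescoping, $g_j=L_{ij}$ on $[\alpha_i,\beta_i]$. Likewise $g_j=L_{1j}$ beyond $\beta_1$ and $g_j=L_{n+1,j}$ on $[0,\beta_{n+1}]$. It is affine on each gap.

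Let $G_j=\max(g_1,\dots,g_j)$. A chain of $n$ nodes $G_A,G_{2A-1},\dots,G_J$ computes $G=G_J$. Within a block, $G_j$ comes from consecutive lines, so it bends only at points $x_k$.

On a gap, the maximizing index at $\alpha_i$ is the one of least slope in block $i$. The maximizing index at $\beta_{i+1}$ is the one of greatest slope in block $i+1$. The alternating numbering makes these indices equal. For $i=n$ both equal $1$, since $n$ is even. Thus every $G_j$ is affine on every gap.

*Step 3: selecting a block.* The option $F_i=u_i^2(G-\sigma_i\lambda)$ is convex and equals $\varphi$ on $[\alpha_i,\beta_i]$. It satisfies $F_i(0)=0$, and (2) gives
$$F_i(\beta_{i+1})\le(u_{i+1}^2-1/t_i)\,\beta_{i+1}<0.\tag{4}$$
By convexity, $F_i<0$ on $(0,\beta_{i+1}]$ and $F_i\le\varphi$ on the gap. The largest slope of $F_i$ is
$$u_i^2\Big(\frac{\tau_2}{u_1^2}+\sigma_1-\sigma_i\Big)\le u_i^2\Big(1+\sum_{h<i}t_h^{-2}\Big)\le u_i^2\big(1+2u_i^{-1/2}\big)<u_i.\tag{5}$$
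Hence $F_i\le\ell_{k_i}$ on $[\beta_i,\infty)$.

Add the nodes
$$Y_{n+1}=\max(0,\ell_{K-1}),\qquad X_i=\max(Y_{i+1},F_i),\qquad Y_i=\max(X_i,\ell_{k_i}),$$
for $i=n,\dots,1$. By these bounds and downward induction, $X_i$ switches from its first option to its second at $\alpha_i$, and $Y_i$ does so at $\beta_i$. Moreover, $Y_i=\max(0,\ell_{k_i},\dots,\ell_{K-1})$.

Finally, choose $\omega\in\{1,2\}$ and add $T_2=\max(Y_1,e_2)$ and $T_1=\max(T_2,e_1)$. Here $e_\omega=\ell_K$ and $e_{3-\omega}=-1$. The network has $5n+3<S$ nodes and the following properties.

1. $T_1=\varphi$, and all nodes vanish on $[0,x_K]$.
2. On each $I_k$ with $k\ne K$, every node is affine and has a maximizing option whose label depends only on $k$.
3. At $x_K$ the only tie is between the two options of $T_\omega$.

*Step 4: full support.* Putting initial mass on the other nodes could reveal the numbers $\tau_k$ through the totals. We cancel this effect exactly.

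Let $\mathcal F$ be the $K$-dimensional space of continuous functions that vanish on $[0,x_K]$ and are affine on each $I_k$. For $\tilde\varphi$ in a small closed ball about $\varphi$ in $\mathcal F$, repeat Steps 2 and 3 with the pieces of $\tilde\varphi$ in place of the $\ell_k$. Keep $u_i,t_i,\sigma_i$ and the breakpoints fixed. The strict inequalities in (3)–(5) persist, and the rest used only convexity and the breakpoints. So properties 1–3 hold with $T_1=\tilde\varphi$. We take the ball small enough that the slope on $I_K$ is at least $\tau_K/2$.

Let $\Psi(\tilde\varphi)\in\mathcal F$ agree outside $I_K$ with the sum of all nodes other than $T_1$. The map $\Psi$ is continuous. For small $\xi>0$, the map $\tilde\varphi\mapsto\varphi-\xi\Psi(\tilde\varphi)$ sends the ball into itself. Brouwer's theorem gives a $\tilde\varphi$ with
$$\tilde\varphi+\xi\Psi(\tilde\varphi)=\varphi.$$

Use the network of this $\tilde\varphi$. Set $\rho(v)=\kappa\eta^{-v}$ at $T_1$ and $\rho(v)=\kappa\xi\eta^{-v}$ at the other nodes. Give mass $\kappa$ to each remaining state, with $\kappa$ chosen to normalize $\rho$. Then
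$$\mathcal D(\lambda)=\kappa\varphi(\lambda)+\lambda B\qquad\text{for }\lambda\notin I_K.$$

We will use only finitely many sequences $\tau$, so $\xi,\eta$ and $\rho$ can be common to all of them. Choose a common budget with $-\kappa\tau_K/2<B<0$ for all of them. The uniqueness criterion applies at $\lambda^\star=x_K$, and the optimal pair determines $\omega$.

On $I_k$ with $k\ne K$, let the solver return the policy given by property 2. Its totals are $(-\kappa\tau_k^2,-\kappa\tau_k)$. The whole answer therefore depends only on $(k,\tau_k)$.

*Step 5: the random instance.* Let $M=13qK$ and $\tau(y)=9^{-4^y}$. Put $y_0=0$, draw the increments $y_k-y_{k-1}$ independently and uniformly from $\{1,\dots,M^{K-k+1}\}$, and set $\tau_k=\tau(y_k)$. Draw $\omega$ uniformly and independently.

For a query $\lambda$, let $y(\lambda)$ be the least integer $y\ge0$ with $2\tau(y)\le\lambda$, and let $y(0)=\infty$. Fix $k\le K-1$.

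- If $y(\lambda)\le y_k$, then $\lambda\ge x_k$, and the answer is determined by $y_1,\dots,y_k$.
- If $y(\lambda)\ge y_k+2M^{K-k}$, then $y(\lambda)\ge y_K+2$. So $\lambda<x_K$, and the answer is the fixed one for $I_{K+1}$.

Consider a simulated run in which, during round $k$, every query with $y(\lambda)>y_k$ receives that fixed answer, and the others are answered correctly. Its round-$k$ queries depend only on $y_1,\dots,y_{k-1}$ and the method's own randomness. Each of them therefore falls between the two cases with probability at most $2/M$.

The real and simulated runs thus differ with probability at most $2qK/M<1/6$. The simulated output is independent of $\omega$, so it is correct with probability at most $1/2$. The average success probability is below $2/3$, and some instance in the family proves the claim. ■

### 5.3. Table Feedback

**Proof of Theorem 3(b)** Now let $n=\lfloor(S-4)/3\rfloor$, so that there are at most $n-1$ rounds. We construct closed intervals $W_0\supset\dots\supset W_n$ and, for each $k$, three nodes $N_k,N_k^+,N_k^-$ that coincide outside $W_k$. Let $u\in[-1,1]$ be the increasing affine coordinate on $W_k$. Up to a common shift and a common positive factor, the three nodes will equal
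$$|u|,\qquad \max\{|u|,(1+u)/2\},\qquad \max\{|u|,(1-u)/2\}\tag{6}$$
on $W_k$. For $W_0=[1,3]$, use (6) with $u=\lambda-2$.

Given stage $k$, choose $W_{k+1}=\{|u-\mu|\le\delta\}$ uniformly among $M=7qn$ fixed disjoint intervals inside $\{0<u<1/3\}$. Define
$$H=\tfrac15(N_k+N_k^++3N_k^-),\qquad E=3N_k^+-N_k^--2N_k,\qquad Y=(N_k^+-N_k^--\mu E)/\delta,$$
and set
$$N_{k+1}=\max(H+\varepsilon Y,\ H-\varepsilon Y),\qquad N_{k+1}^\pm=\max\big(N_{k+1},\ H+\varepsilon(E\pm Y)/2\big).$$
For small $\varepsilon>0$, the four options involving $H$ are convex combinations of the stage-$k$ nodes.

In the units of (6), on $0\le u\le1/3$ we have $H=2/5$, $E=1$ and $Y=(u-\mu)/\delta$. This gives (6) on $W_{k+1}$. The new nodes coincide wherever $E\le|Y|$, and this holds everywhere outside $W_{k+1}$:

- On the rest of $0\le u\le1/3$, we have $|Y|\ge1=E$.
- On $1/3\le u\le1$, we have $N_k^+-N_k^-=E/3\ge0$, so $Y\ge E$.
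- On $-1\le u\le0$, we have $N_k^+\le N_k^-$, so either $E\le0$ or $Y\le-E$.
- Outside $W_k$, we have $E=Y=0$.

Swap the labels of the two options of $N_n$ according to a fair bit. Take $B=0$ and a common $\rho>0$ with sufficiently much of its mass on $N_n^+$. The uniqueness criterion applies at the point $u=-1/3$ of $W_n$, where only $N_n^+$ has a tie. The action of the optimal pair at $N_n$ determines the bit.

Let the solver return a policy that is optimal just to the right of $\lambda$, preferring lower labels. Its tables are determined by the values and right derivatives of the options at $\lambda$. If $\lambda\notin W_k$ with $k<n$, all options of later stages coincide near $\lambda$. The answer then depends only on $W_1,\dots,W_k$.

As long as the queries of each earlier round $j$ have missed $W_j$, those of round $k$ meet $W_k$ with probability at most $q/M$. So, except with probability less than $1/6$, the run does not depend on the bit. We conclude as in part (a). ■

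## 6. Discussion and Implementation

Algorithms 1 and 2 test exact equalities, whereas an RL routine returns estimates. We now show that the same number of penalized problems gives the almost-sure recovery obtained by Chen et al.

An *$\epsilon$-solver* returns a deterministic policy that is $\epsilon$-optimal at every state, together with its feedback up to error $\epsilon$ in the maximum norm. Suppose that every state-action pair can be sampled and that the observed signals are bounded. Then $Q$-learning with a finite-time guarantee (Even-Dar and Mansour (2003)), followed by Monte Carlo evaluation, is an $\epsilon$-solver with any prescribed confidence.

**Theorem 4** *For either kind of feedback, let $T$ be the bound of Theorem 1 or Theorem 2, rounded down. There is a procedure that, given $\epsilon$, makes at most $T$ calls to an $\epsilon$-solver and outputs at most $m+1$ deterministic policies with weights. On every feasible instance and for all sufficiently small $\epsilon$, these policies have an exactly optimal mixture. The distance from the output weights to optimal weights tends to zero with $\epsilon$.*

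*If the $n$-th run uses $\epsilon=1/n$ and each call fails with probability at most $n^{-2}$, then with probability one all but finitely many runs output policies with an exactly optimal mixture.*

**Proof** We use three standard facts (van den Dries (1998), Chapters 2–4 and 6).

1. Sets defined by first-order formulas over the ordered real field are semialgebraic.
2. A semialgebraic family of nonempty sets has a semialgebraic selection.
3. For a semialgebraic map on $\mathbb R^k$, there is a finite partition into semialgebraic strata on each of which the map is continuous, such that the frontier of each stratum is a union of strata of lower dimension.

Call an exact history of length $T$ *winning* if a single output is optimal for every feasible instance consistent with it. Call a shorter history winning if some query makes all its extensions winning. These are first-order conditions, and the empty history is winning by Theorem 1 or 2. So there is a correct exact strategy in which, for each sequence of returned policies, the next query or the final output is a semialgebraic function $\Lambda$ of the numerical feedback. We encode output policies by integers.

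Given estimated feedback $\hat y$, choose a stratum for $\Lambda$ of least dimension among those meeting the closed $\epsilon$-ball about $\hat y$. Choose a point $y'$ in that intersection and use $\Lambda(y')$.

Let $y$ be the true feedback, so that $\|y'-y\|\le2\epsilon$. For small $\epsilon$, the chosen stratum has $y$ in its closure. Its dimension is at most that of the stratum of $y$, which also meets the ball. By the frontier property, the two strata coincide. Hence $\Lambda(y')\to\Lambda(y)$ as $\epsilon\to0$, and the integer coordinates are eventually equal.

Since $\Pi_0$ is finite, a policy that is $\epsilon$-optimal at $\lambda'$ is exactly optimal at $\lambda$, once $\epsilon$ and $\|\lambda'-\lambda\|$ are small enough. On a fixed instance the exact strategy has finitely many possible histories, so these thresholds can be chosen uniformly over them. By induction on the calls, the noisy run returns the same policies as one of these histories, and its output approaches the output of that history.

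The last statement follows from the Borel–Cantelli lemma, since $\sum_nTn^{-2}<\infty$. ■

**Scope.** Our bounds count penalized problems. They do not bound running time or samples: Algorithm 1 can take exponential time, and the accuracy needed in Theorem 4 depends on the instance. Theorem 4 also uses a known error bound for the solver, which the grid method does not need. The hard instances contain very small probabilities, so they do not exclude better bounds for well-conditioned problems.

## 7. Conclusion

The instance-dependent grid in policy splitting can be replaced by a number of adaptively chosen prices that depends only on the size of the CMDP. For one budget this number is $\Theta(S)$ with tables, and $S^2A$ up to a logarithmic factor with totals. It remains open to close the logarithmic gap, to find the sharp dependence on $m$ under total feedback, and to attain that bound in polynomial time.

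## References

E. Altman. *Constrained Markov Decision Processes*. CRC Press, 1999.

H. Chen, H. Lam, F. Li, and A. Meisami. Constrained reinforcement learning via policy splitting. In *ACML*, PMLR 129:209–224, 2020.

E. Even-Dar and Y. Mansour. Learning rates for Q-learning. *Journal of Machine Learning Research*, 5, 2003.

E. A. Feinberg and U. G. Rothblum. Splitting randomized stationary policies in total-reward Markov decision processes. *Mathematics of Operations Research*, 37(1), 2012.

E. A. Feinberg and A. Shwartz. Constrained discounted dynamic programming. *Mathematics of Operations Research*, 21(4), 1996.

E. Gladin, M. Lavrik-Karmazin, K. Zainullina, V. Rudenko, A. Gasnikov, and M. Takáč. Algorithm for constrained Markov decision process with linear convergence. arXiv:2206.01666, 2022.

R. Hartshorne. *Algebraic Geometry*. Springer, 1977.

T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *COLT*, 1995.

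J. Heintz and C. P. Schnorr. Testing polynomials which are easy to compute. In *STOC*, 1980.

J. Jiang and Y. Ye. Achieving instance-dependent sample complexity for constrained Markov decision process. arXiv:2402.16324, 2024.

A. Jüttner. On resource constrained optimization problems. In *4th Japanese-Hungarian Symposium on Discrete Mathematics and Its Applications*, 2005.

M. Kwan, L. Sauermann, and Y. Zhao. Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society*, 375, 2022.

N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 2, 1988.

N. Megiddo. Combinatorial optimization with rational objective functions. *Mathematics of Operations Research*, 4(4), 1979.

S. Miryoosefi, K. Brantley, H. Daumé III, M. Dudík, and R. Schapire. Reinforcement learning with convex constraints. In *NeurIPS*, 2019.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

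C. H. Norton, S. A. Plotkin, and É. Tardos. Using separation algorithms in fixed dimension. *Journal of Algorithms*, 13, 1992.

T. Radzik. Newton's method for fractional combinatorial optimization. In *FOCS*, 1992.

*Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations*. arXiv:2612.15390, 2026.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

S. Vaswani, L. F. Yang, and C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. arXiv:2206.06270, 2022.

Z. Wen and B. Van Roy. Efficient exploration and value function generalization in deterministic systems. In *NeurIPS*, 2013.

Z. Zhou, H. Wei, and L. Ying. Model-free, regret-optimal best policy identification in online CMDPs. arXiv:2309.15395, 2023.
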